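# Optimal Rates for the Conditional Distribution Function from Functional Ergodic Data with a Gaussian Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayad, Laksaci, Rahmani and Rouane study a local linear estimator of the conditional distribution function (CDF) for ergodic curves whose conditional and marginal ball probabilities are comparable. Their bias bound is of first order. We determine how far it can be improved when each curve has a Gaussian law on a Hilbert space, with polynomially decaying eigenvalues. The ball hypothesis is imposed on a Sobolev ellipsoid inside the Cameron–Martin space, the response depends on the past only through the current curve, and the CDF has smoothness $1<\beta\le2$. We find the optimal uniform almost complete rate on the ellipsoid of half the radius. For Brownian curves and a Cameron–Martin ball it is $(\log n)^{-\min(\beta,3/2)/2}$, whereas independent data allow $(\log n)^{-\beta/2}$. A local linear estimator attains it. The barrier $(\log n)^{-3/4}$ holds for every estimator, even in the functional linear model. On sufficiently thin ellipsoids the first-order rate cannot be improved at all. We also find the order of the pointwise minimax error at all confidence levels from $1-e^{-10}$ to $1-1/n$.

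**Keywords:** ergodic data, functional data, local linear estimator, conditional distribution function, lower bound, small ball probability.

**AMS Subject Classification:** 62G05; 62G20; 62R10; 62C20.

## 1 Introduction and motivations

Nonparametric estimation with a functional covariate is governed by the probabilities of small balls. For the usual Gaussian curves these are exponentially small, so the bandwidth can decrease only like a power of $1/\log n$. The bias then dominates the error, and a better rate requires a smaller bias.

Local linear smoothing is the standard means of reducing bias. Barrientos-Marin et al. [3] introduced a functional version based on one locating function, and Ferraty and Nagy [7] studied a version based on several projections. For independent data, lower bounds are due to Hall et al. [9], Mas [16] and Meister [18]. Chagny and Roche [6] found the minimax rates for the CDF with Hölder exponents at most one. Under independence, additional regularity does help. Mas [16] expressed the kernel bias at smooth points through local second moments. Polynomial rates are available in the linear model (Cai and Hall [5]) and for supersmooth regression with rapidly decaying eigenvalues (Jirak et al. [10]).

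For dependent curves, Laib and Louani [13] treated ergodic data by martingale methods. Ayad et al. [1] considered the local linear CDF estimator under a simple hypothesis: the conditional probability of a ball given the past is comparable to its marginal probability, uniformly over a set of centres. Their uniform almost complete bound contains the term $h_K^{b_1}$, where $h_K$ is the bandwidth and $b_1$ is a Hölder exponent of the CDF. The same term appears in the recent results of Matsuoka and Torrent [17] for mixing data. On a convex set of centres, $b_1>1$ forces the CDF to be constant in the curve, so these bounds are of order $h_K$ at best.

The aim of this paper is to find how much extra smoothness can gain under the hypothesis of [1], when the marginal law is Gaussian with polynomially decaying eigenvalues. If the centres fill a Cameron–Martin ball and the CDF has smoothness $1<\beta\le2$, the optimal almost complete rate is

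$$h_K^{\beta}+\frac{h_K}{(\log n)^{1/4}},$$

with $h_K$ of the usual logarithmic order. The gain decreases on thinner ellipsoids and disappears at an explicit threshold. We know of no earlier upper bound below order $h_K$ under this dependence hypothesis, and of no lower bound beyond those inherited from independent data.

The upper bound uses the fact that estimates for balls with neighbouring centres constrain the location of the mass inside each ball. For the lower bound we construct an ergodic process in which one coordinate stays frozen for long periods, while the conditional probabilities of all the relevant balls barely change.

Section 2 describes the model and the estimator. Section 3 contains the assumptions and the results, and Section 4 specializes them to Brownian curves. The proofs are in the Appendix. They use no result of [1].

## 2 Model and estimator construction

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and write $z_j=\langle z,e_j\rangle$. Let $\mu$ be the law under which the $z_j$ are independent $N(0,\lambda_j)$, where

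$$\lambda_j\asymp j^{-2a},\qquad a>\tfrac12,\qquad \tau=\frac{2}{2a-1}.$$

Here $\asymp$ means that the ratio lies between two positive constants. Denote the open ball by $B(x,r)$, and put $\phi(r)=\mu(B(0,r))$. Fix $s\ge a$ and weights $\gamma_j\asymp j^{2s}$, and define

$$\|x\|_s^2=\sum_j\gamma_jx_j^2,\qquad \mathcal C=\{x:\|x\|_s\le1\}.$$

Cameron–Martin balls correspond to $s=a$.

We observe $(X_i,Y_i)\in\mathcal H\times\mathbb R$, $1\le i\le n$, and estimate $F^x(y)=\mathbb P(Y_i\le y\mid X_i=x)$ at a fixed $y$. For a kernel $K$, a distribution function $J$ and a vector $\vartheta$, put

$$K_x(z)=K\Big(\frac{\|z-x\|}{h_K}\Big),\qquad \rho_x(z)=\langle\vartheta,z-x\rangle,\qquad J_i=J\Big(\frac{y-Y_i}{h_J}\Big).$$

The local linear estimator is the intercept of the weighted least squares fit of $J_i$ on $\rho_x(X_i)$:

$$\widehat F^x(y)=\frac{U_2U_0'-U_1U_1'}{U_2U_0-U_1^2},\tag{2.1}$$

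where

$$U_l=\frac1n\sum_{i=1}^nK_x(X_i)\rho_x^l(X_i),\qquad U_l'=\frac1n\sum_{i=1}^nK_x(X_i)\rho_x^l(X_i)J_i.$$

It is set to zero when the denominator vanishes. This is the estimator (2.3) of [1]. The locating function has the linear form used in their simulations, with a deterministic index.

## 3 Main results

### 3.1 Uniform almost complete convergence

#### 3.1.1 Assumptions and notations

Let $\mathfrak F_i$ be generated by the first $i$ pairs. We write $Z_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|Z_n|>tu_n)<\infty$ for some $t>0$. The positive constants $c,C$ may change from line to line. They depend only on the fixed quantities in Section 2 and in the assumptions below.

**On the ergodic process:**

(A1) $(X_i,Y_i)$ is strictly stationary and ergodic, and $X_i$ has law $\mu$.

(A2) For a given $\kappa>1$ and all $i\ge1$, $x\in\mathcal C$, $r>0$, almost surely
$$\kappa^{-1}\mu(B(x,r))\le\mathbb P(X_i\in B(x,r)\mid\mathfrak F_{i-1})\le\kappa\,\mu(B(x,r)).$$

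(A3) Given $\mathfrak F_{i-1}$ and $X_i$, the response $Y_i$ has distribution function $F^{X_i}$.

**On the regularity of the model:**

(A4) The function $f(z)=F^z(y)$ is Fréchet differentiable on $\mathcal H$. For given $\beta\in(1,2]$, $b_2\in(0,1]$, $\Lambda\ge1$ and all $z,z',y'$,
$$\|\nabla f(z)\|\le\Lambda,\qquad\|\nabla f(z)-\nabla f(z')\|\le\Lambda\|z-z'\|^{\beta-1},$$
$$|F^z(y')-F^z(y)|\le\Lambda|y'-y|^{b_2}.$$

**On the estimator:**

(A5) (i) $K$ is nonincreasing and Lipschitz on $[0,\infty)$, vanishes on $[1,\infty)$, and satisfies $K(1/2)>0$.

(ii) $\int|t|^{b_2}dJ(t)<\infty$, $\|\vartheta\|=1$ and $\|\vartheta\|_s<\infty$.

(iii) $h_K=A(\log n)^{-1/\tau}$ and $0<h_J\le h_K^{2/b_2}$. The constant $A$ is large enough that $\phi(h_K/2)\ge n^{-1/40}$ for all large $n$.

For $1\le L\le m$, define

$$M(m,L)=\max\Big\{m,\big(\sqrt L\,m^{2a}\big)^{1/(a+s)}\Big\},\qquad\varepsilon(m,L)=\sqrt L\,M(m,L)^{-a}.$$

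Then $\varepsilon(m,1)=m^{-a}$ and $\varepsilon(m,m)=m^{-\beta^*/\tau}$, where

$$\beta^*=1+\tau\,\frac{a\,(a+\frac12-s)_+}{a+s}.\tag{3.1}$$

For $s=a$ we have $\varepsilon(m,L)=L^{1/4}m^{-a}$ and $\beta^*=1+\tau/4$.

#### 3.1.2 Comments on the hypotheses

Only the marginal law is Gaussian in (A1). The sequence need not be jointly Gaussian.

On $\mathcal C$ we have $\mu(B(x,r))\asymp\phi(r)$, which is the ball condition (H1) of [1]. Assumption (A2) is equivalent to their (H2), since taking expectations shows that their functions $\phi_i$ are comparable to $\phi$. Assumption (A3) is the distributional form of their (H5)(iii).

A linear locating function does not satisfy their condition (H4)(i), and we do not need that condition. Nor do we impose their entropy condition (H6). The choices $K(u)=(1-u^2)_+$ and $\vartheta=e_1$ are allowed. The constant $A$ exists by (F3) in the Appendix.

**Theorem 1.** *Under (A1)–(A5),*

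$$\sup_{x\in\frac12\mathcal C}|\widehat F^x(y)-F^x(y)|=O_{a.co.}\big((\log n)^{-\min(\beta,\beta^*)/\tau}\big).$$

For the proof, write $h=h_K$ and $m=\log n$, and introduce the random measure

$$\nu_n=\frac1n\sum_{i=1}^n\mathbb P(X_i\in\cdot\mid\mathfrak F_{i-1}),\qquad\mathbb E\nu_n=\mu.$$

Let $\mathsf E_x$ and $\mathsf{Var}_x$ denote the mean and variance, in the variable $z$, under the probability measure proportional to $K_x(z)\,\nu_n(dz)$. Theorem 1 rests on two lemmas, both valid under (A1)–(A5) for large $n$.

**Lemma 1.** *Almost surely, for all $x\in\frac12\mathcal C$ and all $v$ with $\|v\|_s<\infty$,*

$$\mathsf E_x\langle v,z-x\rangle^2\le C\big(m^{-2a}\|v\|^2+m^{-4a}\|v\|_s^2\big),\qquad\mathsf{Var}_x\rho_x\ge c\,m^{-2a}.$$

**Lemma 2.** *With probability at least $1-n^{-2}$, for all $x\in\frac12\mathcal C$,*

$$|\widehat F^x(y)-f(x)|\le Ch^\beta+C\big(\mathsf E_x\langle\nabla f(x),z-x\rangle^2\big)^{1/2}.$$

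### 3.2 Lower bound for all estimators

An estimator is now any measurable function $T_n$ of the first $n$ pairs. It may use the full law of the process $(X_i)$. We consider the models

$$Y_i=G(X_i)+\xi_i,\tag{3.2}$$

where the $\xi_i$ are independent standard normal variables, independent of $(X_i)$. Thus $F^z(y)=\Phi(y-G(z))$, where $\Phi$ is the standard normal distribution function.

**Theorem 2.** *For every $\kappa>1$ there is one process $(X_i)$ with the following property. Let $x\in\mathcal C$, let $(T_n)$ be any estimators, and let*

$$0<u_n=o\big((\log n)^{-\min(\beta,\beta^*)/\tau}\big).$$

*Then there is a function $G$, not depending on $n$, such that (3.2) satisfies (A1)–(A4) and*

$$\sum_n\mathbb P\big(|T_n-F^x(y)|>tu_n\big)=\infty\quad\text{for every }t>0.$$

*If $u_n=o((\log n)^{-\beta^*/\tau})$, one can take $G(z)=\alpha+\langle\theta,z\rangle$ with $|\alpha|\le1$ and $\|\theta\|\le1$.*

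Hence the rate of Theorem 1 is optimal, even at a single point and even if $\kappa$ is arbitrarily close to one. When $s\ge a+\frac12$ we have $\beta^*=1$, and the first-order rate cannot be improved even in the linear model.

The example is provided by the next lemma, whose constants do not depend on $L$.

**Lemma 3.** *Let $\kappa>1$. There are constants $q\ge2$ and $c_1\in(0,1)$ such that the following holds for every $L\in[1,\infty]$. For $k\ge1$ put*

$$m_k=q^k,\qquad L_k=\min(L,m_k),\qquad n_k=\lfloor e^{m_k}\rfloor,\qquad r_k=c_1m_k^{-1/\tau}.$$

*There are distinct indices $j_k\ge m_k$, numbers $v_k\asymp\varepsilon(m_k,L_k)$ with $cj_k^{-a}\le v_k\le\frac12$, and a process $(X_i)$ such that:*

(i) *For every measurable $G$, the model (3.2) satisfies (A1)–(A3).*

(ii) *The following event $\mathcal E_k$ has probability at least $e^{-L_k/2}/30$: the curves $X_1,\dots,X_{n_k}$ are all at distance greater than $r_k$ from $\mathcal C$, and their $j_k$-th coordinates have a common value $V\in[v_k,2v_k]$.*

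Fix $x\in\mathcal C$ and weights $\eta_k\ge0$ with $\sum_k\eta_k\le1$. Let $\alpha$ be uniform on $[-1,1]$ and each $\chi_k$ uniform on $\{0,1\}$, all independent. We use two priors on $G$, each with a sequence of separations $d_k$:

$$G(z)=\alpha+\sum_k\eta_k\chi_kz_{j_k},\qquad d_k=v_k;\tag{3.3}$$

$$G(z)=c_2\sum_k\eta_k\chi_kr_k^\beta\Big(1-\frac{\|z-x\|^2}{r_k^2}\Big)_+^2,\qquad d_k=r_k^\beta.\tag{3.4}$$

The second is the classical bump construction (compare [6, 9, 16]). The new barrier comes from the first.

**Lemma 4.** *For a small constant $c_2>0$, all these functions give models satisfying (A4). For the process of Lemma 3 and either prior, if $k\ge k_0(x)$, $\eta_k>0$ and $n\le n_k$, then every estimator satisfies*

$$\int\mathbb P_G\big(|T_n-F^x(y)|>c\,\eta_kd_k\mid\mathcal E_k\big)\,\mathrm{prior}(dG)\ge\tfrac14.$$

### 3.3 Dependence on the confidence level

Almost complete convergence is sensitive to rare events, and Theorem 2 uses events of probability about $n^{-1/2}$. The next result shows how the optimal error varies with this probability. It is a statement about minimax quantiles in the sense of Ma et al. [15]. Put

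$$\psi_n(L)=(\log n)^{-\beta/\tau}+\varepsilon(\log n,L).$$

**Theorem 3.** *Let $x\in\frac12\mathcal C$, $n\ge n_0(x)$ and $10\le L\le\log n$. With suprema over all processes satisfying (A1)–(A4), and with the estimator (2.1) chosen as in (A5),*

$$\sup\mathbb P\big(|\widehat F^x(y)-F^x(y)|>C\psi_n(L)\big)\le e^{-L}<\inf_{T_n}\sup\mathbb P\big(|T_n-F^x(y)|>c\,\psi_n(L)\big).$$

The upper bound needs one more lemma.

**Lemma 5.** *Assume (A5). Let $n$ be large, $x\in\mathcal C$, $v\in\mathcal H$, and let $\sigma>0$ satisfy $\sigma^2\ge\min\{m^{-2a}\|v\|^2,\sum_j\lambda_jv_j^2\}$. Then*

$$\int K_x(z)\exp\big(c\langle v,z-x\rangle^2/\sigma^2\big)\,d\mu(z)\le C\int K_x\,d\mu.$$

For comparison, independent pairs have $\nu_n=\mu$. In that case Lemmas 2 and 5 give

$$\sup_{x\in\frac12\mathcal C}|\widehat F^x(y)-F^x(y)|=O_{a.co.}(\psi_n(1)),\tag{3.5}$$

with exceptional probability at most $n^{-2}$. The growth in $L$ in Theorem 3 is therefore due entirely to dependence.

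## 4 On Brownian data

Let $\mu$ be Wiener measure on $L^2[0,1]$, so that $a=1$, $\tau=2$ and $h_K\asymp(\log n)^{-1/2}$. For $\beta=2$, Theorems 1 and 2 give the following rates.

| Set of centres | $\beta^*$ | Optimal almost complete rate |
|---|---|---|
| Cameron–Martin ball, $s=1$ | $3/2$ | $(\log n)^{-3/4}$ |
| $1<s<3/2$ | $(4-s)/(1+s)$ | $(\log n)^{-(4-s)/(2+2s)}$ |
| $s\ge3/2$ | $1$ | $(\log n)^{-1/2}$ |

In every row, the first-order bound is $(\log n)^{-1/2}$, and independent data give $(\log n)^{-1}$ by (3.5). In the first row, the pointwise minimax error at confidence $1-\delta$ has order

$$\frac{(\log(1/\delta))^{1/4}}{\log n},\qquad \frac1n\le\delta\le e^{-10}.$$

The exponent $1/4$ comes from two constraints on the displacement of the local data along a frequency $j\ge\log n$. The ball hypothesis permits a displacement of order $j/(\log n)^2$. The Gaussian marginal permits one of order $\sqrt{\log(1/\delta)}/j$ with probability $\delta$. The worst frequency is the one at which these agree, and it is the one frozen in Lemma 3.

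## Appendix

### A.1 Preliminary technical results

We use four standard facts. See [4, 14] for (F1)–(F3) and [11] for (F4).

(F1) For all $x\in\mathcal H$ and $r>0$, the Cameron–Martin formula and Anderson's inequality give
$$\exp\Big(-\tfrac12\sum_jx_j^2/\lambda_j\Big)\phi(r)\le\mu(B(x,r))\le\phi(r).$$

(F2) The function $r\mapsto\log\mu(B(x,r))$ is concave, because Gaussian measures are log-concave.

(F3) $-\log\phi(r)\asymp r^{-\tau}$ for $0<r\le1$.

(F4) For $0<t\le1$, each of $\mathcal C$ and $\frac12\mathcal C$ has a $t$-net with at most $\exp(Ct^{-1/s})$ points.

Note that $1/s<\min(2,\tau)$ and $(2+\tau)/\tau=2a$. Put

$$\omega(r)=\min(r,1)^{2+\tau},\qquad\text{so that }\ \omega(r)\le r^2\ \text{ and }\ \omega(h)\asymp m^{-2a}.$$

The next lemma is a crude but uniform form of the Gamma variation studied in [16].

**Lemma A.1.** (i) *There is $r_0>0$ such that, for $0<r'\le r\le r_0$,*
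$$\phi(r')\le\phi(r)\exp\big(-c(r^2-r'^2)/\omega(r)\big).$$

(ii) *Let $x\in\mathcal C$, $r>0$, $0\le\zeta\omega(r)\le r^2/2$ and $r_\pm^2=r^2\pm\zeta\omega(r)$. Then*
$$\mu(B(x,r_+))\le e^{C\zeta}\mu(B(x,r_-)).$$

*Proof.* (i) By (F3), for a large constant $t>1$ and all $r\le1/t$, we have $\log\phi(tr)-\log\phi(r)\ge cr^{-\tau}$. By concavity, the slope of $\log\phi$ on $[r',r]$ is at least $cr^{-1-\tau}$. Now use $r-r'\ge(r^2-r'^2)/(2r)$.

(ii) By (F1) and (F3), the increase of $\log\mu(B(x,\cdot))$ on $[r/2,r_-]$ is at most $C\min(r,1)^{-\tau}$. This interval has length at least $r/5$. By concavity, the slope on $[r_-,r_+]$ is at most $C\min(r,1)^{-\tau}/r$. Finally, $r_+-r_-\le2\zeta\omega(r)/r$. □

### A.2 Proofs of main results

*Proof of Lemma 1.* Take regular conditional laws in the definition of $\nu_n$. Apply (A2) and (F1) to a countable dense set of centres and radii. Since $\phi$ is continuous, almost surely

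$$c\phi(r)\le\nu_n(B(x,r))\le C\phi(r)\quad\text{for all }x\in\mathcal C,\ r>0.\tag{A.1}$$

The rest of the proof is deterministic.

Let $x\in\frac34\mathcal C$, $r\le r_0$ and $\omega=\omega(r)$. We claim that

$$\int_{B(x,r)}\langle v,z-x\rangle^2d\nu_n\le C\phi(r)\big(\omega\|v\|^2+\omega^2\|v\|_s^2\big).\tag{A.2}$$

By homogeneity, assume $\max(\|v\|^2/\omega,16\|v\|_s^2)=1$. Then $x\pm v\in\mathcal C$. We use the familiar fact that a cap of a ball lies in a smaller ball [2]. If $z\in B(x,r)$ and $\langle v,z-x\rangle>t\ge\omega$, then

$$\|z-x-v\|^2<r^2-2t+\omega\le r^2-t.$$

By (A.1) and Lemma A.1(i), the set of such $z$ has measure at most $C\phi(r)e^{-ct/\omega}$. The same holds for $-v$. Integrating these tails bounds the left side of (A.2) by $C\phi(r)\omega^2$. In view of the normalization, this proves (A.2).

Next let $x\in\frac12\mathcal C$. By (A.1), (A.2) and Chebyshev's inequality, there is a constant $T$ such that, for all $x'\in\frac34\mathcal C$ and $r'\le r$,

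$$\nu_n\big\{z\in B(x',r'):|\langle\vartheta,z-x'\rangle|\le T\sqrt\omega\big\}\ge c\phi(r').$$

Take $x'=x\pm2T\sqrt\omega\,\vartheta$ and $r'^2=r^2-8T^2\omega$. For small $r$, both centres lie in $\frac34\mathcal C$, and $\phi(r')\ge c\phi(r)$ by Lemma A.1(ii). Both sets lie in $B(x,r)$, because their points satisfy

$$\|z-x\|^2<r'^2+4T^2\omega+4T^2\omega=r^2.$$

On one set $\rho_x\ge T\sqrt\omega$, and on the other $\rho_x\le-T\sqrt\omega$. Therefore

$$\inf_{t\in\mathbb R}\int_{B(x,r)}(\rho_x-t)^2d\nu_n\ge c\,\phi(r)\,\omega(r).\tag{A.3}$$

Finally, $K_x=\int_0^1\mathbf 1_{B(x,uh)}|K'(u)|\,du$. With $\Pi=\int_0^1\phi(uh)|K'(u)|\,du$, we obtain for $x\in\mathcal C$

$$\int K_x\,d\nu_n\asymp\int K_x\,d\mu\asymp\Pi\ge K(\tfrac12)\phi(h/2)\ge cn^{-1/40}.\tag{A.4}$$

The range $u\le\frac12$ contributes at most $K(0)\phi(h/2)$ to $\Pi$, and the range $u\ge\frac12$ contributes at least $K(\frac12)\phi(h/2)$. The latter range thus carries a fixed fraction of $\Pi$. Integrating (A.2) and (A.3) at $r=uh$ against $|K'(u)|\,du$ proves both assertions. □

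*Proof of Lemma 2.* Put $f_n(z)=\int F^z(y-h_Jt)\,dJ(t)$. By (A4) and (A5), $|f_n-f|\le Ch^2$. Define

$$\bar U_l=\int K_x\rho_x^l\,d\nu_n,\qquad\bar U_l'=\int K_x\rho_x^lf_n\,d\nu_n.$$

By (A3), $U_l-\bar U_l$ and $U_l'-\bar U_l'$ are averages of bounded martingale differences. They are also $C/h$-Lipschitz in $x$. By the Azuma–Hoeffding inequality, each exceeds $n^{-1/5}$ in absolute value at a given $x$ with probability at most $2e^{-cn^{3/5}}$. An $n^{-1/5}$-net of $\frac12\mathcal C$ needs at most $\exp(Cn^{2/5})$ points. Hence, with probability at least $1-n^{-2}$, all five differences needed in (2.1) are at most $n^{-1/6}$, uniformly on $\frac12\mathcal C$.

Replacing the sums in (2.1) by their barred versions gives $\mathsf E_x(Wf_n)$, where

$$W=\frac{\mathsf E_x\rho_x^2-\rho_x\mathsf E_x\rho_x}{\mathsf{Var}_x\rho_x},\qquad\mathsf E_xW=1,\qquad\mathsf E_xW^2=\frac{\mathsf E_x\rho_x^2}{\mathsf{Var}_x\rho_x}\le C.$$

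The last inequality follows from Lemma 1. In particular, $|\mathsf E_x(Wf_n)|\le C$. The barred denominator equals $\bar U_0^2\,\mathsf{Var}_x\rho_x$, which is at least $n^{-1/15}$ for large $n$, by (A.4) and Lemma 1. Thus

$$|\widehat F^x(y)-\mathsf E_x(Wf_n)|\le Cn^{-1/6+1/15}=Cn^{-1/10}.$$

By the Cauchy–Schwarz inequality, $|\mathsf E_x(Wf_n)-f(x)|\le C\big(\mathsf E_x(f_n-f(x))^2\big)^{1/2}$. On $B(x,h)$, assumption (A4) gives

$$|f_n(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le Ch^\beta.$$

Since $n^{-1/10}=o(h^\beta)$, the lemma follows. □

*Proof of Theorem 1.* We begin with an observation valid for all $L\in[1,m]$. Write $M=M(m,L)$ and $\varepsilon=\varepsilon(m,L)$. Split each vector as $v=v^{\le}+v^{>}$, according to whether $j\le M$ or $j>M$. If $M>m$, then $m^{-a}\le M^sm^{-2a}=\varepsilon$. Since $\|v^\le\|_s\le CM^s\|v\|$, Lemma 1 then gives

$$\mathsf E_x\langle\nabla f(x)^{\le},z-x\rangle^2\le C\varepsilon^2\qquad\text{for all }x\in\tfrac12\mathcal C.\tag{A.5}$$

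Now take $L=m$. If $M=m$, then $\varepsilon\asymp h$, and the theorem follows from Lemma 2 and $\|z-x\|<h$.

Suppose $M>m$. Choose an $h$-net $(x^l)$ of $\frac12\mathcal C$ with at most $\exp(Ch^{-1/s})\le e^{Cm}$ points. Under $\mu$, each $\langle\nabla f(x^l)^>,z\rangle$ is centred Gaussian with variance at most $CM^{-2a}=C\varepsilon^2/m$. For a large constant $C_1$, the set

$$\mathcal B=\Big\{z:\max_l|\langle\nabla f(x^l)^>,z\rangle|>C_1\varepsilon\Big\}$$

therefore has $\mu(\mathcal B)\le n^{-3}$. Since $\mathbb E\nu_n=\mu$, we have $\nu_n(\mathcal B)\le1/n$ with probability at least $1-n^{-2}$. On that event $\mathsf E_x\mathbf 1_{\mathcal B}\le Cn^{-39/40}$ for all $x\in\frac12\mathcal C$, by (A.4).

For $z\in B(x,h)\setminus\mathcal B$, comparison with a net point within distance $h$ of $x$ gives

$$|\langle\nabla f(x)^>,z-x\rangle|\le\Lambda h^\beta+C_1\varepsilon+\Lambda\|x^>\|\le C(h^\beta+\varepsilon),$$

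because $\|x^>\|\le CM^{-s}\le C\varepsilon$. On $B(x,h)\cap\mathcal B$ the left side is at most $\Lambda h$. Together with (A.5) and Lemma 2, this bounds the uniform error by $C(h^\beta+\varepsilon)$ with probability at least $1-2n^{-2}$. □

*Proof of Lemma 3.* Long sojourns in rare states are a classical source of slow ergodic convergence (compare [12]). Step 2 uses the splitting device of Nummelin [19]. The main task is to keep the marginal exactly Gaussian while preserving (A2) at all centres and all radii.

*Step 1: coordinates.* Let $b\ge48$ be a constant, to be chosen last. Put

$$N_k=\lceil bM(m_k,L_k)\rceil,\qquad I_k=\{2j:N_k<j\le2N_k\},\qquad j_k=2d_0N_k,$$

$$\sigma_k^2=\lambda_{j_k},\qquad v_k=\tfrac14\sigma_k\sqrt{L_k},\qquad p_k=\tfrac1{15}e^{-L_k/2}.$$

Choose the integer $d_0\ge3$ so large that $\lambda_l\ge2\sigma_k^2$ for all $l\in I_k$. Since $N_{k+1}/N_k\ge q^{2a/(a+s)}/2$, we can choose $q$ so that $N_{k+1}\ge d_0N_k$. Neither choice depends on $b$ or $L$. The sets $I_k\cup\{j_k\}$, called *levels*, are then disjoint sets of even indices. Moreover $v_k\asymp b^{-a}\varepsilon(m_k,L_k)\le b^{-a}$, so $v_k$ has the required properties for large $b$.

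For $z\sim\mu$, define

$$t_k=z_{j_k},\qquad\bar t_k=\min(|t_k|,2v_k),\qquad w_k=\sum_{l\in I_k}z_le_l,$$

$$\hat w_k=w_k/\|w_k\|,\qquad Q_k=\|w_k\|^2+\bar t_k^2.$$

We shall change $t_k$ while keeping $Q_k$ and $\hat w_k$ fixed, so that $w_k$ compensates for the change in norm. Let

$$D=\inf_{x\in\mathcal C}\|(z-x)_{\rm odd}\|,$$

where the subscript denotes projection on the odd coordinates. Call level $k$ *free* if $D>r_k$ and $Q_k\ge N_k\sigma_k^2$.

Apply (F1) and (F3) to the law of $z_{\rm odd}$, and use an $r$-net of $\mathcal C$. For small $r$ this gives $\mu(D\le r)\le\exp(Cr^{-1/s}-cr^{-\tau})$. Since $1/s<\tau$, we can fix $c_1$ so that $\mu(D\le r_k)\le e^{-3m_k}$ for all $k$. Also,

$$\mu(Q_k<N_k\sigma_k^2)\le\mathbb P(\chi^2_{N_k}<N_k/2)\le e^{-N_k/16}\le e^{-3m_k}.$$

Hence

$$\mu(\text{level }k\text{ is not free})\le2e^{-3m_k}.\tag{A.6}$$

*Step 2: a decomposition of $\mu$.* Let $\Xi$ consist of the coordinates outside all levels, all the pairs $(Q_k,\hat w_k)$, and the $t_k$ at the levels that are not free. Given $\Xi$, the $t_k$ at free levels are independent.

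To find their densities $\pi_k$, use polar coordinates for $w_k$ and substitute $\|w_k\|^2=Q_k-\bar t_k^2$. This substitution has Jacobian one. Dropping the index $k$, we find that $\pi(t)$ is proportional to

$$g(t)=\Big(1-\frac{\bar t^2}{Q}\Big)^{N/2-1}\exp\Big(-\frac{t^2}{2\sigma^2}+\frac{\bar t^2}{2}\sum_{l\in I}\frac{\langle\hat w,e_l\rangle^2}{\lambda_l}\Big).$$

The sum is at most $1/(2\sigma^2)$. At a free level, $Q\ge N\sigma^2\ge8v^2\ge2\bar t^2$. Using $1-u\ge e^{-2u}$ on $[0,\frac12]$, we get

$$e^{-3t^2/(2\sigma^2)}\le g(t)\le e^{-t^2/(4\sigma^2)}.$$

It follows that $\int t^2\pi(t)\,dt\le C\sigma^2$, and that on $[v,2v]$

$$v\,\pi(t)\ge\frac{e^{-3L_k/8}}{8\sqrt\pi}\ge p_k.$$

Therefore $\pi_k^0=(\pi_k-p_kv_k^{-1}\mathbf 1_{[v_k,2v_k]})/(1-p_k)$ is a probability density, with second moment at most $C\sigma_k^2$.

For any sequence $S=(S_k)$ with $S_k\in\{0\}\cup[v_k,2v_k]$, define a law $\mu_S$ as follows. Draw $\Xi$ from its law under $\mu$. Independently at each free level, set $t_k=S_k$ if $S_k\ne0$, and draw $t_k$ from $\pi_k^0$ if $S_k=0$. Then set

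$$w_k=\sqrt{Q_k-\bar t_k^2}\;\hat w_k.$$

The resulting vector lies in $\mathcal H$ almost surely, since $\sum_kQ_k<\infty$ and the sum of $t_k^2-\bar t_k^2$ over the free levels has finite mean.

Now let the $S_k$ be independent, with $S_k=0$ with probability $1-p_k$ and $S_k$ uniform on $[v_k,2v_k]$ otherwise. Averaging over $S$ restores the densities $\pi_k$ and their conditional independence. Thus

$$\mathbb E\mu_S=\mu.\tag{A.7}$$

*Step 3: every $\mu_S$ almost agrees with $\mu$ on balls.* Fix $S$ and $x\in\mathcal C$, and let $z\sim\mu_S$. Obtain $z^0$ from $z$ by replacing $(t_k,w_k)$ with $(0,\sqrt{Q_k}\,\hat w_k)$ at every free level. Then $z^0$ is a function of $\Xi$, so

$$H(u)=\mathbb P(\|z^0-x\|^2<u)$$

does not depend on $S$. A free level contributes to $\Delta=\|z-x\|^2-\|z^0-x\|^2$ the amount

$$\Delta_k=t_k^2-\bar t_k^2-2t_kx_{j_k}+2\Big(\sqrt{Q_k}-\sqrt{Q_k-\bar t_k^2}\Big)\langle\hat w_k,x\rangle.$$

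Both $|x_{j_k}|$ and $|\langle\hat w_k,x\rangle|$ are at most $\ell_k=CN_k^{-s}$. The difference of square roots is at most $\bar t_k\le2v_k$. Since $(|t_k|-\bar t_k)^2\le t_k^2-\bar t_k^2$, we have

$$|\Delta_k-(t_k^2-\bar t_k^2)|\le2(|t_k|-\bar t_k)\ell_k+8v_k\ell_k\le t_k^2-\bar t_k^2+\iota_k,$$

where $\iota_k=\ell_k^2+8v_k\ell_k$. Hence

$$-\iota_k\le\Delta_k\le\iota_k+2(t_k^2-\bar t_k^2).\tag{A.8}$$

The conditional mean of $t_k^2-\bar t_k^2$ given $\Xi$ is zero if $S_k\ne0$, and at most $C\sigma_k^2$ otherwise. The definition of $M$ gives $N_k\ge bm_k$ and $\sqrt{L_k}\,N_k^{-a-s}\le b^{-2a}m_k^{-2a}$. Therefore

$$\iota_k+2\,\mathbb E(t_k^2-\bar t_k^2\mid\Xi)\le Cb^{-2a}m_k^{-2a}\le Cb^{-2a}r_k^{2+\tau},$$

with $C$ independent of $b$. The $r_k$ decrease geometrically, and $r_k<\min(D,1)$ at a free level. So the sum of these bounds over the free levels is at most $Cb^{-2a}\omega(D)$.

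Given $\zeta\in(0,1)$, choose $b$ so that this is at most $\zeta^2\omega(D)$. By (A.8) and Markov's inequality,

$$\Delta\ge-\zeta\omega(D),\qquad\mathbb P\big(\Delta\le\zeta\omega(D)\mid\Xi\big)\ge1-\zeta.$$

The odd coordinates are unchanged, so $D\le\min(\|z-x\|,\|z^0-x\|)$. Consequently, for every $r>0$,

$$(1-\zeta)H\big(r^2-\zeta\omega(r)\big)\le\mu_S(B(x,r))\le H\big(r^2+\zeta\omega(r)\big).\tag{A.9}$$

By (A.7), the same inequalities hold for $\mu$.

Put $C_2=1+2^{2+\tau}$, assume $C_2\zeta\le\frac12$, and let $r_\pm^2=r^2\pm C_2\zeta\omega(r)$. Since $r_+\le2r$,

$$r_+^2-\zeta\omega(r_+)\ge r^2+\zeta\omega(r),\qquad r_-^2+\zeta\omega(r_-)\le r^2-\zeta\omega(r).$$

Applying (A.9) to $\mu_S$ at $r$ and to $\mu$ at $r_\pm$ yields

$$(1-\zeta)\,\mu(B(x,r_-))\le\mu_S(B(x,r))\le(1-\zeta)^{-1}\mu(B(x,r_+)).$$

By Lemma A.1(ii), a sufficiently small $\zeta$ gives

$$\kappa^{-1}\le\frac{\mu_S(B(x,r))}{\mu(B(x,r))}\le\kappa\quad\text{for all }S,\ x\in\mathcal C,\ r>0.\tag{A.10}$$

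*Step 4: the process.* For each $k$, mark every time $i\in\mathbb Z$ independently with probability $e^{-3m_k}$, and attach to each time an independent copy of $S_k$. Do this independently for different $k$. Let $S_k(i)$ be the copy attached to the last marked time not exceeding $i$. Draw $X_i$ from $\mu_{S(i)}$, using fresh randomness at each time.

In model (3.2), the sequence $(X_i,Y_i)$ is a shift-equivariant measurable function of an i.i.d. sequence. It is therefore stationary and ergodic, and $X_i\sim\mu$ by (A.7). The conditional law of $X_i$ given $\mathfrak F_{i-1}$ is a mixture of the laws $\mu_S$, so (A.10) gives (A2). Assumption (A3) follows from the independence of $\xi_i$.

The event $\mathcal E_k$ occurs if $S_k(1)\ne0$, no time in $\{2,\dots,n_k\}$ is marked for $k$, and level $k$ is free at all times $1,\dots,n_k$. The last two conditions are independent of the first. By (A.6),

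$$\mathbb P(\mathcal E_k)\ge p_k\big(1-3n_ke^{-3m_k}\big)\ge p_k/2.\qquad\square$$

*Proof of Lemma 4.* The gradient of $w\mapsto(1-\|w\|^2)_+^2$ is bounded and Lipschitz, hence $(\beta-1)$-Hölder. The scaling in (3.4) preserves its Hölder constant. So, for small $c_2$ and under both priors, $\nabla G$ has norm and Hölder constant at most one. Since $\Phi'$ and $|\Phi''|$ are at most $\frac12$, (A4) follows.

We have $x_j=o(j^{-a})$, $v_k\ge cj_k^{-a}$ and $j_k\ge m_k$. Thus $|x_{j_k}|\le v_k/2$ for $k\ge k_0(x)$, uniformly in $L$.

The law of $(X_i)$ does not depend on $G$. Condition on a realization of $(X_i)$ in $\mathcal E_k$, and on all $\chi_l$ with $l\ne k$.

Under (3.3), pair the parameter $(\alpha,\chi_k)=(t,0)$, for $0\le t\le1$, with $(t-\eta_kV,1)$. The two functions agree at $X_1,\dots,X_n$. At $x$ they differ by $\eta_k(V-x_{j_k})\ge\eta_kv_k/2$. Since $0\le\eta_kV\le1$, the pairing preserves prior measure, and its first members have total mass $\frac14$.

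Under (3.4), pair $\chi_k=0$ with $\chi_k=1$. The two functions again agree at the observed curves, and they differ at $x$ by $c_2\eta_kr_k^\beta$. The first members have mass $\frac12$.

In both cases $|G(x)|\le C$, so the paired values of $F^x(y)$ differ by more than $2c\eta_kd_k$ for a suitable $c$. The responses have the same conditional law under the two members of a pair. Their two error probabilities therefore add up to at least one. Integrating over the pairs and over the conditioning variables proves the lemma. □

*Proof of Theorem 2.* We pass from a prior to one fixed function by the usual Fatou argument for individual lower bounds (see [8, Chapter 3]). Take the process of Lemma 3 with $L=\infty$, so that $v_k\asymp m_k^{-\beta^*/\tau}$. Use (3.3) if $u_n=o((\log n)^{-\beta^*/\tau})$. Otherwise $u_n=o((\log n)^{-\beta/\tau})$, and we use (3.4).

Let $\mathcal N_k=\{n:n_k/2<n\le n_k\}$. In either case,

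$$\bar\eta_k=\Big(\max_{n\in\mathcal N_k}u_n/d_k\Big)^{1/2}\longrightarrow0.$$

Choose an infinite set $\mathcal K$ of indices $k\ge k_0(x)$ with $\sum_{k\in\mathcal K}\bar\eta_k\le1$. Put $\eta_k=\bar\eta_k$ on $\mathcal K$, and $\eta_k=0$ elsewhere. For $k\in\mathcal K$ define

$$P_k(G)=\frac1{|\mathcal N_k|}\sum_{n\in\mathcal N_k}\mathbb P_G\big(|T_n-F^x(y)|>c\eta_kd_k\mid\mathcal E_k\big).$$

These numbers lie in $[0,1]$, and their prior means are at least $\frac14$ by Lemma 4. By the reverse Fatou lemma, some $G$ satisfies $P_k(G)\ge\frac15$ for infinitely many $k\in\mathcal K$.

Fix $t>0$. For all large such $k$ and all $n\in\mathcal N_k$, we have $tu_n\le t\eta_k^2d_k\le c\eta_kd_k$. Hence

$$\sum_{n\in\mathcal N_k}\mathbb P_G\big(|T_n-F^x(y)|>tu_n\big)\ge\frac{n_k}{2}\cdot\frac{e^{-m_k/2}}{30}\cdot\frac15.$$

The right side tends to infinity, so the series diverges. □

*Proof of Lemma 5.* Assume $v\ne0$. For $r\le h$ and $t>0$, consider the cap

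$$\{z\in B(x,r):\langle v,z-x\rangle>t\}.$$

If $\|v\|=1$, its points satisfy $\|z-x-tv\|^2<r^2-t^2$. By (F1) and Lemma A.1(i), its measure is at most $\phi(r)\exp(-ct^2m^{2a})$.

If instead $\sum_j\lambda_jv_j^2=1$, then $|\langle v,x\rangle|\le C$. With $v'=\sum_j\lambda_jv_je_j$, the Cameron–Martin formula and (F1) give

$$\int_{B(x,r)}e^{t\langle v,z\rangle}d\mu=e^{t^2/2}\mu(B(x-tv',r))\le e^{t^2/2}\phi(r).$$

By Markov's inequality, the cap then has measure at most $C\phi(r)e^{-t^2/4}$.

Rescaling and applying these bounds to $\pm v$, we obtain in general

$$\mu\{z\in B(x,r):|\langle v,z-x\rangle|>t\}\le C\phi(r)e^{-ct^2/\sigma^2}.$$

Integrate these tails, with a smaller constant in the exponent. Then integrate over $r=uh$ against $|K'(u)|\,du$ and use (A.4). □

*Proof of Theorem 3.* For the upper bound, write $M=M(m,L)$ and $\varepsilon=\varepsilon(m,L)$. Put $v=\nabla f(x)$ if $M=m$, and $v=\nabla f(x)^>$ if $M>m$. In both cases Lemma 5 applies with $\sigma^2=CM^{-2a}$. By $\mathbb E\nu_n=\mu$, (A.4) and Markov's inequality, with probability at least $1-e^{-L}/2$,

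$$\mathsf E_x\exp\big(c\langle v,z-x\rangle^2/\sigma^2\big)\le Ce^L.$$

Jensen's inequality then gives $\mathsf E_x\langle v,z-x\rangle^2\le CL\sigma^2\le C\varepsilon^2$. When $M>m$, the remaining part of the gradient is controlled by (A.5). Lemma 2 completes the upper bound, since $n^{-2}\le e^{-L}/2$.

For the lower bound, apply Lemma 3 with the given $L$. Let $k$ be the smallest index with $m_k\ge\log n$. Then $n\le n_k$, $L_k=L$ and $m_k\le q\log n$. Since $M(qm,L)\le qM(m,L)$, we have

$$\max(v_k,r_k^\beta)\ge c\,\psi_n(L).$$

Apply Lemma 4 with $\eta_k=1$, all other weights zero, and the prior that has the larger $d_k$. For every estimator,

$$\sup_G\mathbb P_G\big(|T_n-F^x(y)|>c\,\psi_n(L)\big)\ge\tfrac14\mathbb P(\mathcal E_k)\ge\frac{e^{-L/2}}{120}.$$

The right side exceeds $e^{-L}$ when $L\ge10$. □
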